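# A Short Convergence Proof for Active Subspace Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hsieh & Olsen (2014) state that their active subspace method for nuclear norm minimization converges, at an asymptotically linear rate, when each SVD is replaced by a few warm-started power iterations. We give an elementary proof in which the rate follows from three short estimates and one potential function. It uses no subspace identification, error bound or strong convexity. The printed hypothesis on the start of the power method is too weak, and we show that the theorem is false under it. We prove the full conclusion under a corrected hypothesis, no part of which can be deleted. One random starting column can replace that hypothesis.

## 1. Introduction

Consider the problem

$$\min_{X\in\mathbb R^{m\times n}} F(X)=f(X)+\lambda\|X\|_*, \tag{1}$$

where $\lambda>0$, $f$ is convex, and $\nabla f$ is Lipschitz on bounded sets. Following Hsieh & Olsen (2014), we take the minimizer $X^*$ to exist and be unique.

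Their method selects row and column subspaces from an approximate proximal gradient step, and then minimizes $F$ exactly over these subspaces. Their main theorem (Theorem 9) asserts that $X_t\to X^*$ and that $F(X_t)-F(X^*)$ decays geometrically, although the number of power iterations per step is fixed.

The only earlier argument we know is the original one. It combines a convergence theorem for subspace iteration, a perturbation theorem for singular subspaces, and their Theorem 7, which says that the optimal subspaces are found in finitely many steps. That last statement is false (Section 5.2).

This paper compares the computed subspaces with the leading singular subspaces of the *current* matrix $X_t-\nabla f(X_t)$. The power method contracts the distance between them. That distance controls the objective gap, and the decrease of the objective pays for the motion of the target. These three facts give the rate.

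**Scope.** We keep the algorithm, the class of losses and both conclusions of Theorem 9. We strengthen its hypothesis on the starting matrix, because the printed statement has counterexamples (Section 5.1). For the rate we assume the nondegeneracy condition that the original proof also uses.

## 2. Background Material

We write $\|\cdot\|$ for the spectral norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. All projectors are orthogonal, and $P^\perp=I-P$. Projectors of equal rank satisfy $\|P-E\|=\|P^\perp E\|$.

For a reduced SVD $X=U\Sigma V^\top$, Watson (1992) gives

$$\partial\|X\|_*=\{UV^\top+W:\ U^\top W=0,\ WV=0,\ \|W\|\le1\}. \tag{2}$$

The shrinkage operator $S_\lambda$ replaces each singular value $\sigma$ by $(\sigma-\lambda)_+$. It is continuous, and $X=S_\lambda(A)$ if and only if $A-X\in\lambda\partial\|X\|_*$ (Cai et al., 2010). Thus $X$ solves (1) if and only if $X=S_\lambda(X-\nabla f(X))$.

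Call a singular triple $(\sigma,u,v)$ of $A$ *large* if $\sigma>\lambda$. For such a triple,

$$S_\lambda(A)v=(\sigma-\lambda)u,\qquad S_\lambda(A)^\top u=(\sigma-\lambda)v. \tag{3}$$

Let $\Pi(Z)=P_1ZP_2$ for projectors $P_1,P_2$, and let $X$ minimize $F$ on the range of $\Pi$. Since $\|\Pi(Z)\|_*\le\|Z\|_*$, the matrix $X$ also minimizes $f(\Pi(Z))+\lambda\|Z\|_*$ over all $Z$. Hence

$$\Pi(-\nabla f(X))\in\lambda\partial\|X\|_*,\qquad X=S_\lambda\big(\Pi(X-\nabla f(X))\big). \tag{4}$$

Finally, on each bounded set there is $c_0>0$ such that

$$f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\ge c_0\|\nabla f(Y)-\nabla f(X)\|_F^2. \tag{5}$$

Indeed, the left side is a nonnegative function of $Y$, and a short gradient step lowers it by at least the right side.

## 3. The Active Subspace Method

Fix the number $p\ge0$ of power iterations, and put $G_t=-\nabla f(X_t)$ and $A_t=X_t+G_t$. Algorithms 1 and 2 of Hsieh & Olsen combine as follows.

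> **Algorithm 1.** Given $X_0$ and $\mathcal V_{-1}=\{0\}$, for $t=0,1,\dots$:
>
> 1. Take a starting matrix $R_t$ whose span contains $\mathcal V_{t-1}$.
> 2. Compute $Q_t=\texttt{QR}\big((A_tA_t^\top)^pA_tR_t\big)$.
> 3. Let $\mathcal U_t,\mathcal V_t$ be the column and row spaces of $Y_t=S_\lambda(Q_tQ_t^\top A_t)$.
> 4. Let $\Pi_t$ project onto the matrices with columns in $\operatorname{col}X_t+\mathcal U_t$ and rows in $\operatorname{row}X_t+\mathcal V_t$.
> 5. Let $X_{t+1}$ be any minimizer of $F$ on the range of $\Pi_t$.

The spaces $\mathcal U_t,\mathcal V_t$ are the spans of their $U_G,V_G$. Columns of $R_t$ beyond $\mathcal V_{t-1}$ allow the rank to grow.

**Relationship to other analyses.** Yao & Kwok (2017) analyze a warm-started proximal method in which the number of power iterations grows with $t$. Lee et al. (2022) prove convergence and rank identification for inexact proximal steps with prescribed error tolerances. Ding et al. (2020) obtain a linear rate for a related subspace method, assuming exact eigenvectors, strict complementarity and quadratic growth. Zhou & So (2015) derive an error bound from strict complementarity for structured losses. We use none of these results.

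Several of our devices have precedents. The subspace estimates adapt the arguments of Davis & Kahan (1970) and the Ritz vector bound in Saad (2011). The bound on $\|G_t\|$ is a quadratic residual bound (Mathias, 1998). Identity (13) is an exact form of the curvature lemma of Vu & Lei (2013), and the first half of Lemma 3 is close to Lemma 5 of Ding et al. (2020). Splitting a tracking error into contraction and drift is also familiar; see Chen & Ma (2026). We prove each estimate in the form needed.

## 4. Convergence Analysis

Take $R_t$ to have $k_t$ orthonormal columns, and let $V_t$ hold the top $k_t$ right singular vectors of $A_t$. Hsieh & Olsen assume that $V_t^\top R_t$ is nonsingular. The corrected hypothesis has three parts, of which the first two are needed only for large $t$.

- **(W1)** The computed vectors are carried over: $\operatorname{span}R_{t+1}\supseteq\operatorname{span}(A_t^\top Q_t)$.
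- **(W2)** The start is wide enough and uniformly nonsingular: $\sigma_{k_t+1}(A_t)\le\lambda$ and $\sigma_{\min}(V_t^\top R_t)\ge c>0$.
- **(W3)** The steps vanish: $X_{t+1}-X_t\to0$.

Each part has a counterpart in the original argument.

Condition (W1) describes the warm start. It is automatic if $R_{t+1}$ is just a basis of $\mathcal V_t$. In that case $k_t$ is nonincreasing, and once it is constant step 3 discards nothing.

Condition (W2) replaces their inequality (18), which claims a fixed contraction for every nonsingular start and fails for nearly singular ones.

Condition (W3) is used tacitly when they treat a convergent subsequence as consecutive iterates. It is automatic for strictly convex $f$, because any limit point $(X,X')$ of $(X_t,X_{t+1})$ satisfies $F(\frac{X+X'}2)\ge F(X)=F(X')$.

For the rate we need their condition (13):

$$\lambda\text{ is not a singular value of }A^*=X^*-\nabla f(X^*). \tag{6}$$

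**Theorem 1.** *Under (W1)–(W3), Algorithm 1 satisfies $X_t\to X^*$. If (6) also holds, there are $C>0$ and $q<1$ such that $F(X_t)-F(X^*)\le Cq^t$ for all $t$.*

Appendices 6.1 and 6.2 contain the proof. With one random column, the same proof needs no assumption on how the run behaves.

**Theorem 2.** *Suppose that $\operatorname{span}R_t$ contains, besides $\mathcal V_{t-1}$, a standard Gaussian vector $\omega_t$ independent of the history up to $X_t$. Then the conclusions of Theorem 1 hold almost surely, without (W1)–(W3). The constants may depend on the run.*

Appendix 6.3 gives the short additional argument.

## 5. Examples

The proofs do not depend on this section. Throughout it, $\lambda=1$.

### 5.1. The hypothesis on the start must be corrected

In each run below, $X^*$ is unique, (6) holds, $k_t=1$ is the number of large singular values, and $V_t^\top R_t\ne0$. The computed singular value is below $\lambda$, so the original rule for increasing $k$ is not triggered. Yet $X_t\not\to X^*$. Each run violates just one of (W1)–(W3).

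**Without (W1).** Let $f(X)=\frac12\|X-\operatorname{diag}(2,\frac12)\|_F^2$, $X_0=0$ and $R_t\propto(\tau,1)^\top$. For small fixed $\tau>0$ the computed singular value is near $\frac12$. So $X_t=0$ for all $t$, whereas $X^*=\operatorname{diag}(1,0)$.

**Without (W2) or (W3).** Let

$$f(X)=(\|X\|_F^2-4)_+^3-\langle G,X\rangle,\qquad G=\begin{pmatrix}1&-1\\0&1/3\end{pmatrix}.$$

Since $\|G\|>1$, optimality reads $6(\|X\|_F^2-4)_+^2X=S_1(G)$. This has a unique solution, and $\|X^*\|_F>2$. The singular values of $A^*$ are $1+\|X^*\|$ and $\sigma_2(G)<1$, so (6) holds.

On the line through $e_1e_1^\top$, every $X_t=(d_t-1)e_1e_1^\top$ with $d_t\in[2,3]$ minimizes $F$. Any such sequence is therefore a run, provided that $Y_t=0$ throughout. Here $A_t$ is $G$ with its first entry replaced by $d_t$.

Take $R_{t+1}\propto A_t^\top Q_t$, so that (W1) holds. If $R_{t+1}=(x,y)^\top$ has positive entries, then $A_t^{-\top}R_{t+1}=(x/d_t,\ 3x/d_t+3y)^\top$ has norm above $1$. The computed singular value is the reciprocal of this norm, so $Y_t=0$. It remains to keep every $R_t$ positive.

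The second right singular vector of $A_t$ has polar angle $\phi(d_t)\in(0,\pi/2)$, where $\tan2\phi(d)=-2d/(d^2-10/9)$. Thus $\phi$ is strictly monotone. The backward map $\psi_t$ on angles in $(0,\pi/2)$, induced by $(A_t^\top A_t)^{-p-1}$, fixes $\phi(d_t)$. It moves every other angle toward $\phi(d_t)$ without reaching it.

Let $J_t$ be the smallest closed interval containing all $\phi(d_s)$ with $s\ge t$. Then $\psi_t(J_{t+1})\subseteq J_t$. By compactness, some $R_0$ puts the angle of $R_t$ in $J_t$ for every $t$.

- If $d_t$ decreases strictly to $2$, then (W3) holds. Also $\phi(d_t)\notin\psi_t(J_{t+1})$, so $V_t^\top R_t\neq0$.
- If $d_t$ alternates between $2$ and $3$, the angle of $R_t$ lies in $\psi_t(\psi_{t+1}(J_0))$. This compact set misses $\phi(d_t)$ and depends only on the parity of $t$, so (W2) holds.

### 5.2. The optimal subspace need not be identified

Let $m=1$, $n=3$ and $f(x)=\frac12(x_1^2+2x_2^2+3x_3^2)-2x_1$. Then $x^*=(1,0,0)$ and (6) holds. Use exact SVDs, and suppose that $F(x)<0$ and $x_2x_3\ne0$, as at $x=(1,0.1,0.1)$. Then $x_1>0$.

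The active row space is spanned by $x$ and $a=(2,-x_2,-2x_3)$. The next iterate $y$ has $F(y)<0$, so $y\ne0$. As $(x_2,x_3)$ and $(a_2,a_3)$ are independent, $(y_2,y_3)\neq0$. Stationarity along $2x-x_1a$ gives

$$(2+\|y\|^{-1})(2+x_1)\,x_2y_2+(3+\|y\|^{-1})(2+2x_1)\,x_3y_3=0.$$

Hence $y_2y_3\ne0$. By induction no iterate has the row space of $x^*$, contrary to Theorems 7 and 8 of Hsieh & Olsen.

## 6. Appendix

### 6.1. Proof of Theorem 1: convergence

The values $F(X_t)$ do not increase, and a convex function with a unique minimizer has bounded level sets. So it suffices to show that every limit point $\bar X$ is optimal. Put $\bar A=\bar X-\nabla f(\bar X)$, and let $t$ run along a subsequence with $X_t\to\bar X$.

*Step 1.* For a large triple $(\sigma,u,v)$ of $\bar A$, put

$$x_t=R_t(V_t^\top R_t)^{-1}V_t^\top v,\qquad B_t=(A_t^\top A_t/\sigma^2)^{p+1}.$$

Then $V_t^\top(x_t-v)=0$, so (W2) gives $\|B_t^j(x_t-v)\|\le(\lambda/\sigma)^{2j}(1+1/c)$. For fixed $j$, (W1) and (W3) give

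$$\operatorname{span}R_{t+j}\ni B_{t+j-1}\cdots B_tx_t=v+B_t^j(x_t-v)+o(1).$$

Letting $j$ grow slowly, we obtain a new subsequence along which, for every large triple,

$$X_t\to\bar X,\qquad \operatorname{dist}(v,\operatorname{span}R_t)\to0. \tag{7}$$

*Step 2.* If a large triple satisfies (7), then $\operatorname{dist}(u,\operatorname{span}Q_t)\to0$. Hence it is a singular triple of every limit point of $Q_tQ_t^\top A_t$. By (3), $Y_tv\to(\sigma-\lambda)u$ and $Y_t^\top u\to(\sigma-\lambda)v$. Therefore

$$\operatorname{dist}(u,\mathcal U_t)\to0,\qquad\operatorname{dist}(v,\mathcal V_t)\to0. \tag{8}$$

*Step 3.* Refine the subsequence so that $\Pi_t\to\Pi$. Then $\Pi(\bar X)=\bar X$. Since $F(\bar X)\le F(X_{t+1})\le F(\Pi_t(Z))$ for every $Z$, the point $\bar X$ minimizes $F$ on the range of $\Pi$. By (4), $\bar X=S_\lambda(\Pi(\bar A))$.

By (8), $\Pi$ fixes every large term $\sigma uv^\top$ in the SVD of $\bar A$. It maps the remainder to a matrix of norm at most $\lambda$ whose columns and rows are still orthogonal to all these $u$ and $v$. So $\bar X=S_\lambda(\Pi(\bar A))=S_\lambda(\bar A)$, which means $\bar X=X^*$. □

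### 6.2. Proof of Theorem 1: the rate

Throughout, $t$ is large. Put $h_t=F(X_t)-F(X^*)$ and $r=\operatorname{rank}X^*$. To treat rows and columns together, write $\hat Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. We use four projectors on $\mathbb R^m\oplus\mathbb R^n$:

- $P_t$ projects onto $\operatorname{col}X_t\oplus\operatorname{row}X_t$.
- $M_t$ projects onto $\mathcal U_t\oplus\mathcal V_t$.
- $N_t$ projects onto the sum of these two spaces, the active space.
- $E_t$ projects onto the eigenvectors of $\hat A_t$ whose eigenvalues exceed $\lambda$ in modulus.

By (2) and (6), $-\nabla f(X^*)=\lambda U^*V^{*\top}+W^*$ with $\|W^*\|<\lambda$. Thus $A^*$, and hence $A_t$, has $r$ singular values above $\lambda$ and the rest below. By (4), $\operatorname{rank}X_t\le r$. Since $X_t\to X^*$, the rank equals $r$ and $P_t$ converges. If $r=0$ we are done. Otherwise there is $\gamma\in(0,\lambda)$ with

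$$\sigma_r(A_t)\ge\lambda+\gamma,\qquad\sigma_{r+1}(A_t)\le\lambda-\gamma,\qquad\|P_t^\perp\hat G_tP_t^\perp\|\le\lambda-\gamma. \tag{9}$$

By (2) and (4), exact minimization gives

$$\langle G_t,X_t\rangle=\lambda\|X_t\|_*,\qquad\|N_{t-1}\hat G_tN_{t-1}\|\le\lambda,\qquad(N_{t-1}-P_t)\hat G_tP_t=0. \tag{10}$$

Consequently, for every unit vector $x$ and every matrix $K$,

$$x^\top\hat G_tx\le\lambda-\gamma\|P_t^\perp x\|^2+2x^\top P_t^\perp\hat G_tP_tx, \tag{11}$$

$$(\lambda+\gamma)\|KE_t\|\le\|K\hat A_tE_t\|. \tag{12}$$

For a block diagonal matrix $D$, let $|D|_t$ be the larger of the Frobenius norms of the two blocks of $|\hat A_t^2-\lambda^2I|^{1/2}D$, where the absolute value acts on eigenvalues. By (6), these norms converge to a norm. Define the error of the warm start by

$$\varepsilon_t=|E_t-M_{t-1}|_t.$$

Since $\operatorname{rank}Y_t\le r$, (8) shows that $\liminf\varepsilon_t=0$.

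**Lemma 1 (Contraction).** *There are $\eta>0$ and $\rho<1$ such that $|E_t-M_t|_t\le\rho\,\varepsilon_t$ whenever $\varepsilon_t\le\eta$.*

*Proof.* Let $B$ be $A_t$ or $A_t^\top$. Let $E$ project onto its top $r$ right singular vectors, and let $M$ project onto a subspace $\mathcal W$ of its domain. Work in the singular bases of $B$, padding the singular values with zeros.

Row $i$ of $E-M$ has squared length $1-M_{ii}$ for $i\le r$, and $M_{ii}$ for $i>r$. Hence

$$d_B(\mathcal W)^2:=\big\||B^\top B-\lambda^2I|^{1/2}(E-M)\big\|_F^2=\operatorname{tr}\big((B^\top B-\lambda^2I)(E-M)\big). \tag{13}$$

If this is small, then $\mathcal W=\operatorname{span}\binom IZ$ with $Z$ small. Substituting $M=\binom IZ(I+Z^\top Z)^{-1}\binom IZ^{\!\top}$ gives

$$d_B(\mathcal W)^2=\big(1+O(\|Z\|^2)\big)\sum_{i\le r<j}(\sigma_i^2-\sigma_j^2)Z_{ji}^2.$$

Passing from $\mathcal W$ to $B\mathcal W$ multiplies $Z_{ji}$ by $\sigma_j/\sigma_i\le(\lambda-\gamma)/(\lambda+\gamma)$. So with $\rho=\lambda/(\lambda+\gamma)$ and a small $\eta$ independent of $t$,

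$$d_B(\mathcal W)\le\eta\quad\Longrightarrow\quad d_{B^\top}(B\mathcal W)\le\rho\,d_B(\mathcal W).$$

Apply this $2p+1$ times, starting from $\mathcal V_{t-1}$. The result is a subspace of $\operatorname{span}Q_t$ with $d_{A_t^\top}\le\rho\varepsilon_t$. By the trace form of (13), $\mathcal U_t$ minimizes $d_{A_t^\top}$ among the subspaces of $\operatorname{span}Q_t$, because it corresponds to the positive eigenvalues of $Q_t^\top(A_tA_t^\top-\lambda^2I)Q_t$. Thus $d_{A_t^\top}(\mathcal U_t)\le\rho\varepsilon_t$. One more application, to $\mathcal V_t=A_t^\top\mathcal U_t$, bounds the other block. □

**Lemma 2 (Objective gap).** *We have $\|P_t-E_t\|=O(\varepsilon_t)$ and $h_t=O(\varepsilon_t^2)$.*

*Proof.* Drop the index $t$, and put $N=N_{t-1}$ and $K=N-P$. By (10), $K\hat A=K\hat GK+K\hat GN^\perp$. So (12) gives

$$(\lambda+\gamma)\|KE\|\le\lambda\|KE\|+\|G\|\,\|N^\perp E\|.$$

Now $N^\perp E=N^\perp(E-M_{t-1})=O(\varepsilon_t)$. Therefore $\|P-E\|=\|(K+N^\perp)E\|=O(\varepsilon_t)$.

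It follows that $\beta:=\|P^\perp\hat GP\|=\|P^\perp\hat AP-E^\perp\hat AE\|=O(\varepsilon_t)$. By (11),

$$\|G\|\le\max_y\,(\lambda-\gamma y^2+2\beta y)=\lambda+\beta^2/\gamma.$$

Convexity of $f$ and the first identity in (10) now give

$$h_t\le\langle G,X^*\rangle-\lambda\|X^*\|_*\le\beta^2\|X^*\|_*/\gamma.\qquad\square$$

**Lemma 3 (Drift).** *We have $\|E_t-E_{t-1}\|=O\big(\sqrt{h_{t-1}-h_t}\big)+o(\varepsilon_t)$.*

*Proof.* Drop the index $t$, and mark the index $t-1$ by a prime. By (10),

$$h'-h=\big[f(X')-f(X)+\langle G,X'-X\rangle\big]+\big[\lambda\|X'\|_*-\langle G,X'\rangle\big].$$

By (5), the first bracket is at least $c_0\|G'-G\|_F^2$. For the second, take a reduced SVD $X'=\sum s_iu_iv_i^\top$ and put $x_i=(u_i,v_i)/\sqrt2$. These vectors lie in the range of $N_{t-1}$, so by (10) the cross term in (11) vanishes. The second bracket is therefore

$$\sum s_i(\lambda-x_i^\top\hat Gx_i)\ge\gamma\sum s_i\|P^\perp x_i\|^2\ge\frac{\gamma}{2\|X'\|}\|P^\perp\hat X'\|_F^2.$$

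Thus the first two terms on the right of

$$E^\perp(\hat A'-\hat A)=E^\perp(\hat G'-\hat G)+P^\perp\hat X'+(P-E)(\hat X'-\hat X)$$

are $O(\sqrt{h'-h})$. The third is $o(\varepsilon_t)$, by Lemma 2 and the convergence of $X_t$. Finally, (12) at time $t-1$ gives

$$(\lambda+\gamma)\|E^\perp E'\|\le\|E^\perp\hat A'E'\|\le\lambda\|E^\perp E'\|+\|E^\perp(\hat A'-\hat A)\|.$$

Since $\|E^\perp E'\|=\|E-E'\|$, the lemma follows. □

*Conclusion of the proof.* If $\varepsilon_t\le\eta$, the triangle inequality and Lemmas 1 and 3 give

$$\varepsilon_{t+1}\le(\rho+o(1))\,\varepsilon_t+O\big(\sqrt{h_t-h_{t+1}}\big)+o(\varepsilon_{t+1}).$$

Fix $\theta\in(\rho,1)$ and absorb the last term. For some $C_1>0$,

$$\varepsilon_{t+1}\le\theta\varepsilon_t+C_1\sqrt{h_t-h_{t+1}}. \tag{14}$$

Since $\liminf\varepsilon_t=0$ and $h_t\to0$, the condition $\varepsilon_t\le\eta$ holds at some late time and then persists by (14).

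Put $\kappa=C_1^2/(1-\theta)$. By convexity of the square, $\varepsilon_{t+1}^2\le\theta\varepsilon_t^2+\kappa(h_t-h_{t+1})$. So the potential $\Phi_t=\varepsilon_t^2+\kappa h_t$ satisfies

$$\Phi_{t+1}\le\Phi_t-(1-\theta)\varepsilon_t^2.$$

By Lemma 2, $\Phi_t\le C_2\varepsilon_t^2$ for some $C_2\ge1$. Hence $\Phi_{t+1}\le q\Phi_t$ with $q=1-(1-\theta)/C_2<1$, and $h_t\le\Phi_t/\kappa=O(q^t)$. □

### 6.3. Proof of Theorem 2

Conditions (W1)–(W3) were used only to obtain (7). We replace them by Lévy's conditional Borel–Cantelli lemma (Williams, 1991). It states that, for a filtration $(\mathcal F_j)$ and events $H_j\in\mathcal F_{j+1}$, almost surely infinitely many $H_j$ occur whenever $\sum_j\Pr(H_j\mid\mathcal F_j)=\infty$.

Take balls $\mathcal O\subset\mathbb R^{m\times n}$ and $\mathcal B\subset(\mathbb R^n)^n$ with rational centers and radii. Given the history up to $X_t$, the event $(\omega_t,\dots,\omega_{t+n-1})\in\mathcal B$ has a fixed positive probability. Apply the lemma to each residue class of $t$ modulo $n$. Almost surely, if $X_t$ visits $\mathcal O$ infinitely often, this event occurs at infinitely many of the visits.

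There are countably many pairs of balls. So almost surely, for every limit point $\bar X$ and all vectors $v_1,\dots,v_n$, some subsequence satisfies

$$X_t\to\bar X,\qquad\omega_{t+i-1}\to v_i\quad(1\le i\le n). \tag{15}$$

Fix such a run. For a large triple $(\sigma,u,v)$ of $\bar A$, the choice $v_1=v$ gives (7) for that triple. Step 2 and the first half of Step 3 yield a $\Pi$ that fixes $\bar X$ and $uv^\top$, with $\bar X=S_\lambda(\Pi(\bar A))$. Applying (3) to $\Pi(\bar A)$ shows that $u\in\operatorname{col}\bar X$ and $v\in\operatorname{row}\bar X$.

This holds for every large triple. Hence any limit $\Pi$ as in Step 3 fixes all the large terms of $\bar A$, and that step gives $\bar X=X^*$. Thus $X_t\to X^*$.

Now apply (15) with $v_1,\dots,v_r$ the large right singular vectors of $A^*$. Then (7) holds for $v_i$ at the times $t+i-1$. By Step 2 and $\mathcal V_s\subseteq\operatorname{span}R_{s+1}$, it continues to hold after any fixed number of further steps. So (7) and (8) hold for all large triples at the times $t+r-1$, and Appendix 6.2 applies unchanged. □
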